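# Convex RLS Detection of Sparse Spatial Modulation: The Rate Limit over Right Unitarily Invariant Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized least-squares (RLS) detector computes a soft estimate and decides from that estimate alone. We ask how much information it can deliver when the codebook, the convex regularizer and the decision function are designed jointly. The transmitters have $M$ antennas in total, of which at most $L$ are active, and the receiver has $N$. The channel is right unitarily invariant, with eigenmode signal-to-noise ratios $\gamma_1,\dots,\gamma_N$ in a fixed compact subset of $(0,\infty)$. Suppose that $L=o(N)$, that $M/N\to\infty$, and that both $M$ and the admissible norm of the soft estimate are at most $\exp(o(N))$. We prove a strong converse at $\sum_i\gamma_i/(1+\gamma_i)+o(N)$ nats. The codewords may have arbitrary supports and amplitudes, and the regularizer need not be separable, symmetric or smooth. If there are enough antenna patterns to carry this rate, the linear minimum mean square error (LMMSE) estimate attains it.

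**Index Terms:** Spatial modulation, regularized least-squares, massive MIMO, strong converse, unitarily invariant channels.

## I. Introduction

Spatial modulation (SM) encodes data in the choice of a few active antennas. The transmit signal is therefore sparse, and convex sparse-recovery programs are natural detectors for it. Bereyhi, Asaad, Gäde, Müller and Poor [1] studied such detectors for multiple-active SM (MA-SM) over right unitarily invariant channels. They computed the transmit rate and, under replica assumptions, the distortion of RLS detection. Their numerical results show a tuned box-LASSO performing close to the optimal detector.

This paper connects their two performance measures by asking for the largest rate that *any* convex RLS detector can decode. We first explain the design freedom behind this question and then review related limits.

### A. Codebooks and Regularizers as Design Variables

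An SM transmitter uses only some of the possible antenna patterns. The analysis in [1] finds that this choice does not affect entry-wise regularizers. The RLS framework, however, also admits regularizers that know the codebook. One example is the indicator of its convex hull, possibly after outer coding and power allocation. The decision function may likewise decode the whole codeword jointly. One might hope that these freedoms bring convex detection close to the channel capacity. We show that they do not when the signal is sparse.

### B. Known Limits of Convex Detection

Particular regularizers are well understood. The box-LASSO is analyzed for SM in [2]. The support recovery threshold of the LASSO is found in [3], and [4] proves failure results for the LASSO and box-LASSO on sparse binary vectors.

The closest converses are those of Celentano and Montanari [5] and of Tan, Yang and Rush [6]. The former bound the squared error of symmetric convex penalties under real Gaussian designs, subject to a width condition. The latter compare convex penalties with Bayes-optimal vector approximate message passing under right rotationally invariant designs. Both describe the signal by a fixed scalar prior. They do not bound the size of a freely designed codebook.

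On the achievability side, Joseph and Barron [7] obtained the rate $\frac12\gamma/(1+\gamma)$ per real dimension for equal-power sparse superposition codes with Gaussian dictionaries. Their successive decoder passes this rate, and reaches capacity, once the powers are unequal.

### C. Contributions and Organization

The following results hold in the sparse limit described in the abstract.

- No choice of codebook, convex regularizer and decision function decodes more than $\sum_i\gamma_i/(1+\gamma_i)+o(N)$ nats. The underlying bound is non-asymptotic.
- The LMMSE estimate attains this value whenever the antenna patterns can carry it.
- Under Rayleigh fading, the limit is $\gamma/(1+\gamma)$ nats per receive antenna. Power allocation, which takes the decoder of [7] to $\ln(1+\gamma)$, does not raise it.

The proof uses no replica assumption. It starts from an exact density given by the Kac–Rice formula [8]; see [9], [10] for earlier uses of optimality conditions in this way. The new steps are a pointwise comparison of this density with that of a denoising problem, and a random rescaling that removes the transmitted signal from the comparison.

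Section II formulates the problem, and Section III states the main results. Sections IV and V give two applications. Section VI concludes the paper.

### D. Notation and Basic Definitions

The Euclidean norm is $\|\cdot\|$, and $\|\mathbf x\|_0$ counts non-zero entries. The restriction of $\mathbf x$ to an index set $\mathbb L$ is $\mathbf x_{\mathbb L}$. The density of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ is $\phi_{\boldsymbol\Sigma}$, and $\phi=\phi_{\mathbf I_M}$.

We identify $\mathbb C^M$ with $\mathbb R^{2M}$. Gradients, Hessians and the transpose $\mathsf T$ refer to this real space. The real representation of a Hermitian matrix $\mathbf Q$ is $[\mathbf Q]$, so that
$$[\mathbf h\mathbf h^{\mathsf H}]=\mathbf h\mathbf h^{\mathsf T}+(\mathrm j\mathbf h)(\mathrm j\mathbf h)^{\mathsf T}.$$
A positive diagonal matrix $\mathbf D$ multiplies the $m$-th complex coordinate by $D_m>0$.

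## II. Problem Formulation

The receiver observes
$$\mathbf y=\mathbf H\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_N),$$
where $\mathbf H\in\mathbb C^{N\times M}$ is right unitarily invariant and independent of $\mathbf z$. We condition on its singular values and left singular vectors. Then
$$\mathbf H=\mathbf U\boldsymbol\Gamma^{1/2}\mathbf G,\qquad \boldsymbol\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N),$$
where $\mathbf U$ is a fixed unitary matrix and $\mathbf G$ is uniform among the matrices with $\mathbf G\mathbf G^{\mathsf H}=M\mathbf I_N$. Throughout, we assume
$$\gamma_+\ge\gamma_1\ge\dots\ge\gamma_N\ge\gamma_->0$$
for fixed $\gamma_\pm$. For a unit-energy input, $\gamma_i$ is the mean signal-to-noise ratio (SNR) of the $i$-th eigenmode.

### A. Spatial Modulation

A *codebook* is a finite set $\mathcal C\subset\mathbb C^M$ whose elements satisfy $\|\mathbf x\|\le1$ and $\|\mathbf x\|_0\le L$, where $L\ge1$. The transmitted codeword is uniform on $\mathcal C$ and independent of the channel and the noise.

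**Example 1:** In the MA-SM scheme of [1], each of $K$ users activates $L_{\rm u}$ of its $M_{\rm u}$ antennas. It uses $2^I$ patterns, where $I=\lfloor\log_2\binom{M_{\rm u}}{L_{\rm u}}\rfloor$. Thus $M=KM_{\rm u}$, $L=KL_{\rm u}$, and the activity ratio is $\eta=L/M$. Let the active entries come from a fixed phase shift keying (PSK) alphabet $\mathbb S$, scaled by $L^{-1/2}$. Since $\eta^{-L_{\rm u}}\le\binom{M_{\rm u}}{L_{\rm u}}\le(\mathrm e/\eta)^{L_{\rm u}}$, we have
$$\ln|\mathcal C|=L\ln(1/\eta)+O(L).\tag{1}$$

### B. Convex RLS-based Detection Algorithms

Let $f:\mathbb C^M\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. Infinite values encode constraints such as a box. The *soft estimate* $\mathbf x^\star$ is the minimizer of least norm of
$$\|\mathbf y-\mathbf H\mathbf v\|^2+f(\mathbf v).\tag{2}$$
A measurable decision function is then applied to $\mathbf x^\star$.

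The regularizer and the decision function may depend on $\mathcal C$, $\mathbf U$ and $\boldsymbol\Gamma$. As in [1], $\mathbf G$ and $\mathbf y$ enter only through (2). This restriction matters, because a ridge estimate together with $\mathbf H$ determines $\mathbf y$.

The detector has a *range* $\varrho$. It fails if (2) has no minimizer or if $\|\mathbf x^\star\|>\varrho$. Only $\ln\varrho$ enters our bounds. For a fixed box, $\varrho=O(\sqrt M)$ excludes nothing. For the LASSO with parameter $\lambda$, we have $\|\mathbf x^\star\|\le\|\mathbf y\|^2/\lambda$.

### C. Performance Measures

The next definition covers both block errors and distortion constraints.

**Definition 1 (Success probability):** Let $\mathcal A_{\mathbf x}$, $\mathbf x\in\mathcal C$, be Borel subsets of $\{\|\mathbf v\|\le\varrho\}$. They have *list size* $J$ if no point belongs to more than $J$ of them. The success probability is
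$$P_{\rm s}=\frac1{|\mathcal C|}\sum_{\mathbf x\in\mathcal C}\Pr\{\mathbf x^\star\in\mathcal A_{\mathbf x}\mid\mathbf x\}.$$

Decoding the whole codeword corresponds to $J=1$.

### D. Asymptotic Analysis

Put
$$T=\max\{M,\varrho\},\qquad \delta=\frac{L+\ln T}{N}+\sqrt{\frac NM}.$$
The *sparse limit* is $\delta\to0$. A rate $R$, in nats per receive antenna, is *achievable* if there are codebooks and convex RLS detectors in this limit with $J=1$, $\liminf N^{-1}\ln|\mathcal C|\ge R$ and $P_{\rm s}\to1$.

## III. Large-System Characterization

The channel enters the results through
$$\Psi(s)=\sum_{i=1}^N\frac{\gamma_is}{1+\gamma_is},\qquad \Psi:=\Psi(1).$$

### A. Converse Bound

**Theorem 1:** *There is a constant $c$, depending only on $\gamma_\pm$, with the following property. If $\delta\le1/c$, then every codebook, every closed proper convex regularizer and all regions of range $\varrho$ and list size $J$ satisfy*
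$$P_{\rm s}\le \exp(-N\delta)+\frac{J}{|\mathcal C|}\exp\big(\Psi+cN\sqrt\delta\big).\tag{3}$$

*Proof:* It suffices to treat smooth, strongly convex regularizers. The soft estimate then has a density $p_{\mathbf x}$. We construct one function $q$, independent of $\mathbf x$, with $\int q\le\exp(cN\delta)$ and
$$p_{\mathbf x}(\mathbf v)\le\exp\big(\Psi+cN\sqrt\delta\big)\,q(\mathbf v)\tag{4}$$
on $\{\|\mathbf v\|\le2T\}$, outside a set of probability at most $\exp(-N\delta)$. Integrating (4) over $\mathcal A_{\mathbf x}$ and summing over $\mathbf x$ gives (3). The reduction and the construction are given in Appendix A. ∎

The first term in (3) is at most $1/M$.

**Remark 1:** The form of $\Psi$ has a simple interpretation. An estimate with squared error $s$ behaves like a denoiser whose noise precision is at most $\Psi(s)/s$. The information it carries is at most this precision times the signal energy, which is one. For sparse signals, convexity also bounds it by the precision times $s$. The smaller of $\Psi(s)/s$ and $\Psi(s)$ never exceeds $\Psi(1)$.

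**Remark 2:** In the proportional regime of [1], where $M=\xi N$ and $L=\eta M$, we have $\delta\to\eta\xi+\xi^{-1/2}$ if $\ln\varrho=o(N)$. Theorem 1 applies there whenever this number is small.

### B. The Largest Achievable Rate

**Theorem 2:** *Consider the sparse limit. Assume that $\Psi/N\to C$ and that $\liminf N^{-1}L\ln(M/L)\ge C$. Then every rate $R<C$ is achievable with the LMMSE regularizer $f(\mathbf v)=M\|\mathbf v\|^2$. At every rate $R>C$, the probability of correct decoding tends to zero for all codebooks and all convex RLS detectors.*

*Proof:* The converse is (3) with $J=1$. For achievability, the normalized LMMSE estimate behaves like $\sqrt\Psi\,\mathbf x$ in unit Gaussian noise. Thresholding leaves $o(L)$ wrong entries, and an outer code of negligible redundancy corrects them. The details are given in Appendix C. ∎

**Remark 3:** Since $\gamma/(1+\gamma)$ is concave, a flat spectrum maximizes $C$ at a given average SNR. Moreover, $C$ is always below one nat per receive antenna.

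## IV. Application I: Error Rate of Uncoded MA-SM

The list size in Theorem 1 lets us return to the entry-wise errors considered in [1].

**Theorem 3:** *Consider Example 1, with any choice of antenna patterns, in the sparse limit. Let $\Psi/N\to C$ and $N^{-1}L\ln(1/\eta)\to R\in(0,\infty)$.*

1. *If $R<C$, the LMMSE estimate followed by an entry-wise decision has $o(L)$ wrong entries with probability tending to one.*
2. *If $R>C$, consider any convex RLS detector that declares at most $L$ antennas active. For every $\zeta>C/R$, the probability that it finds at least $\zeta L$ of the active antennas tends to zero.*

*Proof:* The first claim is Lemma 4 in Appendix C. For the second, we may assume $\zeta\le1$. Let $\mathcal A_{\mathbf x}$ contain the soft estimates whose decision finds at least $\zeta L$ active antennas of $\mathbf x$. Since $\binom Mi\le\eta^{-i}L^i/i!$, the list size satisfies
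$$J\le(2|\mathbb S|)^L\sum_{i\le(1-\zeta)L}\binom Mi\le\eta^{-(1-\zeta)L}\exp(O(L)).$$
By (1), the second term of (3) is at most $\exp\big((C-\zeta R)N+o(N)\big)$, which tends to zero. ∎

Thus, in the sparse limit, no tuning of a box-LASSO moves its threshold beyond that of the LMMSE detector.

## V. Application II: The Gap to Optimal Detection

Let $\mathbf H$ have independent $\mathcal{CN}(0,\gamma)$ entries. Since $M/N\to\infty$, we have $\max_i|\gamma_i-\gamma|\to0$ in probability. Conditioning on the singular values gives
$$C=\frac{\gamma}{1+\gamma}.$$

Now let each user activate one antenna, with a real amplitude that depends on the user. This is a sparse superposition code in $2N$ real dimensions. Joseph and Barron [7, Corollary 2] showed that such codes achieve every rate below $\ln(1+\gamma)$ per complex dimension. They use exponentially decaying powers, an outer code and a polynomial-time successive decoder. Their $M$ is polynomial in $N$ and their $L$ is of order $N/\ln N$, so these signals lie in the sparse limit.

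Theorem 1 applies to the same signals. For $\gamma=15$, successive decoding approaches $4$ bits per receive antenna, while no convex RLS detector of subexponential range exceeds $1.36$ bits. This holds even if its regularizer and decision function take exponential time to evaluate. The near-optimality observed in [1] at $\eta=1/8$ and $M/N=1/2$ therefore does not extend to the sparse limit.

## VI. Conclusions

In the sparse limit, and with enough antenna patterns, each eigenmode contributes exactly $\gamma_i/(1+\gamma_i)$ nats to first order under convex RLS detection. A quadratic regularizer attains this value. Higher rates require leaving the model, for instance through a non-convex regularizer or a second stage that uses the channel again. The exact limit at a fixed activity ratio is not determined here.

## Appendix A: Proof of Theorem 1

Constants $c$ depend only on $\gamma_\pm$ and may change from line to line. We take $\delta$ sufficiently small and write $A\lesssim B$ for $A\le\exp(cN\delta)B$. Note that
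$$L+\ln T\le N\delta,\qquad 1/\delta\le N\le T,\qquad N/M\le\delta^2.$$
Hence fixed powers of $T$ and of $2^L$ are $\lesssim1$. After rotating $\mathbf y$, we have $\mathbf U=\mathbf I$.

### A. Reduction to Smooth Regularizers

Whenever $\mathbf x^\star$ exists, it is the limit as $\iota\downarrow0$ of the soft estimates for $f+\iota\|\cdot\|^2$. For fixed $\iota$, replace $f$ by its Moreau envelope and mollify. This gives smooth, uniformly strongly convex objectives whose minimizers converge. Consequently, some sequence of smooth, strongly convex regularizers has soft estimates $\mathbf x_n^\star$ that converge in probability to $\mathbf x^\star$, on the event that it exists, under each codeword.

Replace each $\mathcal A_{\mathbf x}$ by a compact subset of almost the same probability. Any $J+1$ of these compact sets have empty intersection, and so do sufficiently small open neighborhoods of them. For an open set $\mathcal O$, we have $\Pr\{\mathbf x^\star\in\mathcal O\}\le\liminf\Pr\{\mathbf x^\star_n\in\mathcal O\}$.

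It therefore suffices to treat smooth, strongly convex $f$ and regions in $\{\|\mathbf v\|\le2T\}$.

### B. A Bound on the Residual

Fix $\mathbf x$. For $\mathbf v\in\mathbb C^M$, define
$$\mathbf e=\mathbf v-\mathbf x,\qquad \mathbf w=\tfrac12\nabla f(\mathbf v),\qquad \mathbf B=\tfrac12\nabla^2f(\mathbf v)\succ0,$$
$$\beta=\|\mathbf w\|/\sqrt M,\qquad \mathbf a=\mathbf w/\beta,\qquad \alpha=\mathbf a^{\mathsf H}\mathbf e.$$
The soft estimate is the unique solution of
$$\mathbf w=\mathbf G^{\mathsf H}\mathbf u,\qquad \mathbf u=\boldsymbol\Gamma^{1/2}(\mathbf y-\mathbf H\mathbf v).\tag{5}$$
At this solution, $\beta=\|\mathbf u\|$ and $|\alpha|\le\|\mathbf G\mathbf e\|$. Also $\beta>0$ almost surely, since $\beta=0$ forces $\mathbf y=\mathbf H\arg\min f$.

For a large constant $c_0$, let
$$\mathcal R_{\mathbf x}=\big\{\mathbf v:\ \|\mathbf v\|\le2T,\ \beta>0,\ \beta^2+|\alpha|^2\le c_0N(1+\|\mathbf e\|^2)\big\}.$$
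We claim that
$$\Pr\{\|\mathbf x^\star\|\le2T,\ \mathbf x^\star\notin\mathcal R_{\mathbf x}\}\le\exp(-2N).\tag{6}$$

Take two independent copies of $(\mathbf H,\mathbf z)$, with estimation errors $\mathbf e$ and $\tilde{\mathbf e}$. Compare each minimizer with the other and add the two inequalities. The regularizer cancels, leaving
$$\|\mathbf z-\mathbf H\mathbf e\|^2+\|\tilde{\mathbf z}-\tilde{\mathbf H}\tilde{\mathbf e}\|^2\le\|\mathbf z-\mathbf H\tilde{\mathbf e}\|^2+\|\tilde{\mathbf z}-\tilde{\mathbf H}\mathbf e\|^2.$$
For a fixed unit vector $\mathbf n$, the variable $\|\mathbf G\mathbf n\|^2/M$ is $\mathrm{Beta}(N,M-N)$. The moments of $\|\mathbf G\mathbf n\|^2$ are therefore at most those of $\|\mathbf z\|^2$. By independence, for large $c$,
$$\Pr\{\|\mathbf z-\mathbf H\tilde{\mathbf e}\|^2>cN(1+\|\tilde{\mathbf e}\|^2)\}\le\exp(-6N).$$
It follows that
$$\Pr\{\|\mathbf z-\mathbf H\mathbf e\|^2>cN(1+\|\mathbf e\|^2)\}^2\le2\exp(-6N).$$
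Together with the tail bound for $\|\mathbf z\|^2$ and the bounds on $\gamma_i$, this proves (6).

### C. The Density of the Soft Estimate

Let $\mathrm d\mathbf o$ be surface measure on the unit sphere of $\mathbb C^N$. Where $\beta>0$, we have
$$p_{\mathbf x}(\mathbf v)=\frac{(M-1)!}{2\pi^MM^M}\,\frac{\beta^{2N-2M}}{(\det\boldsymbol\Gamma)^2}\int\mathbb E\Big[\phi_{\boldsymbol\Gamma^{-1}}(\beta\boldsymbol\Gamma^{-1}\mathbf o+\mathbf G\mathbf e)\det(\mathbf B+[\mathbf G^{\mathsf H}\boldsymbol\Gamma\mathbf G])\,\Big|\,\mathbf G^{\mathsf H}\mathbf o=\mathbf a\Big]\mathrm d\mathbf o.\tag{7}$$

To derive (7), note that for fixed data, $\mathbf v\mapsto\mathbf w-\mathbf G^{\mathsf H}\mathbf u$ is a diffeomorphism with Jacobian matrix $\mathbf B+[\mathbf G^{\mathsf H}\boldsymbol\Gamma\mathbf G]$. Let $\psi$ be continuous with compact support in $\{\beta>0\}$, and let $k_n$ be a compactly supported approximate identity. Then
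$$\mathbb E\,\psi(\mathbf x^\star)=\lim_n\int\psi(\mathbf v)\,\mathbb E\big[k_n(\mathbf w-\mathbf G^{\mathsf H}\mathbf u)\det(\mathbf B+[\mathbf G^{\mathsf H}\boldsymbol\Gamma\mathbf G])\big]\mathrm d\mathbf v.$$
Change the noise variable to $\mathbf u$ through $\boldsymbol\Gamma^{-1/2}\mathbf z=\boldsymbol\Gamma^{-1}\mathbf u+\mathbf G\mathbf e$, and write $\mathbf u=r\mathbf o$. This contributes $(\det\boldsymbol\Gamma)^{-2}r^{2N-1}\mathrm dr\,\mathrm d\mathbf o$.

The vector $\mathbf G^{\mathsf H}\mathbf o$ is uniform on the sphere of radius $\sqrt M$. Under this law and $\mathrm dr$, the vector $r\mathbf G^{\mathsf H}\mathbf o$ has Lebesgue density $(M-1)!\,\beta^{1-2M}/(2\pi^MM^M)$ at $\mathbf w$. All remaining factors are continuous and locally bounded, so the limit gives (7).

Since $\|\mathbf a\|^2=M$, Stirling's bound shows that the first factor in (7) is at most $2\phi(\mathbf a)$.

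### D. Comparison with a Denoising Problem

For $\mu>0$, put
$$F(\mu)=\max_{t\ge0}\Big\{\sum_{i=1}^N\ln(1+\gamma_it)-t\mu\Big\}.\tag{8}$$
The maximizer $t(\mu)$ is continuous and non-increasing. It tends to infinity as $\mu\downarrow0$ and satisfies $\mu t(\mu)\le N$. The following lemma is proved in Appendix B.

**Lemma 1:** *Fix $\mathbf v$ with $\beta>0$, and fix $\mu>0$. There are $n_1,\dots,n_M\in[0,2]$ with $\sum_m n_m\le2N$ such that, for every unit vector $\mathbf o$ and every positive diagonal $\mathbf D$,*
$$\mathbb E\big[\det(\mathbf B+[\mathbf G^{\mathsf H}\boldsymbol\Gamma\mathbf G])\,\big|\,\mathbf G^{\mathsf H}\mathbf o=\mathbf a,\ \mathbf G\mathbf e\big]\lesssim\mu\exp(2F(\mu))\det(\mathbf B+\mathbf a\mathbf a^{\mathsf T}+\mu\mathbf D)\prod_mD_m^{-n_m}.$$

Fix $\mathbf v\in\mathcal R_{\mathbf x}$ and set $\varepsilon^2=\|\mathbf e\|^2+\delta$. Define $\theta>0$ by
$$\beta\,t(\beta\theta)-\varepsilon^2\theta=\operatorname{Re}\alpha.\tag{9}$$
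The left side decreases strictly from $+\infty$ to $-\infty$, so $\theta$ is unique. Put $\mu=\beta\theta$ and $t=t(\mu)$. Multiplying (9) by $\theta$ gives $\varepsilon^2\theta^2\le N+\varepsilon\theta\sqrt M$. Hence $\varepsilon\theta\le2\sqrt M$ and $\theta\le2T$.

We show that, for every positive diagonal $\mathbf D$ and for $\lambda\in\{0,\sqrt\delta\}$,
$$p_{\mathbf x}(\mathbf v)\lesssim\theta\beta^{1-2M}\phi(\mathbf a+\theta\mathbf e)\det(\mathbf B+\mathbf a\mathbf a^{\mathsf T}+\beta\theta\mathbf D)\prod_mD_m^{-n_m}\,\exp\Big(\lambda\Psi(\varepsilon^2)-\frac{\lambda\varepsilon^2\theta^2}{1+\lambda}\Big).\tag{10}$$

*Averaging over $\mathbf G\mathbf e$.* Given $\mathbf G^{\mathsf H}\mathbf o=\mathbf a$, write $\mathbf G\mathbf e=\alpha\mathbf o+\boldsymbol\xi$ with $\boldsymbol\xi\perp\mathbf o$. Let $\sigma^2=\|\mathbf e\|^2-|\alpha|^2/M$. Then $\boldsymbol\xi$ is distributed as $N-1$ coordinates of a uniform vector of norm $\sigma\sqrt M$ in $\mathbb C^{M-1}$. Its density relative to $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_{N-1})$ is at most
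$$\max_{0\le s\le M}\exp(s)(1-s/M)^{M-N-1}\le\exp\big((N+1)^2/M\big)\lesssim1.$$
If $\sigma=0$, both laws are point masses. The average of the noise density in (7) is therefore $\lesssim\phi_{\boldsymbol\Sigma_0}(\mathbf y_0)$, where
$$\mathbf y_0=\beta\boldsymbol\Gamma^{-1}\mathbf o+\alpha\mathbf o,\qquad \boldsymbol\Sigma_0=\boldsymbol\Gamma^{-1}+\sigma^2(\mathbf I-\mathbf o\mathbf o^{\mathsf H}).$$

Let $\boldsymbol\Sigma=\boldsymbol\Gamma^{-1}+\varepsilon^2\mathbf I$. On $\mathcal R_{\mathbf x}$, we have $\varepsilon^2-\sigma^2\le c\delta(1+\sigma^2)$. Thus
$$\det\boldsymbol\Sigma\le(1+c\delta)^N(1+\gamma_+\sigma^2)\det\boldsymbol\Sigma_0\lesssim\det\boldsymbol\Sigma_0.$$
Also $\boldsymbol\Sigma_0\preceq\boldsymbol\Sigma-\varepsilon^2\mathbf o\mathbf o^{\mathsf H}$.

*Completing the square.* Define
$$\mathbf y_1=\beta(\boldsymbol\Gamma^{-1}+t\mathbf I)\mathbf o,\qquad \boldsymbol\omega=\boldsymbol\Sigma^{-1/2}\mathbf y_1,\qquad \mathbf s=\boldsymbol\Sigma^{-1}\mathbf y_1,\qquad \rho=\mathbf o^{\mathsf H}\mathbf s.$$
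The matrices here are positive and diagonal, so $0\le\rho\le\|\boldsymbol\Sigma^{-1/2}\boldsymbol\omega\|$. Using $\mathbf y_0=\mathbf y_1-(t\beta-\alpha)\mathbf o$ and (9), we get
$$\begin{aligned}\mathbf y_0^{\mathsf H}\boldsymbol\Sigma_0^{-1}\mathbf y_0&\ge2\operatorname{Re}(\mathbf s^{\mathsf H}\mathbf y_0)-\mathbf s^{\mathsf H}\boldsymbol\Sigma_0\mathbf s\\&\ge\|\boldsymbol\omega\|^2+\varepsilon^2(\rho-\theta)^2-\varepsilon^2\theta^2\\&\ge Q(\boldsymbol\omega)+\frac{\lambda\varepsilon^2\theta^2}{1+\lambda}-\varepsilon^2\theta^2,\end{aligned}$$
where $Q(\boldsymbol\omega)=\boldsymbol\omega^{\mathsf H}(\mathbf I-\lambda\varepsilon^2\boldsymbol\Sigma^{-1})\boldsymbol\omega$. The last step uses $(\rho-\theta)^2+\lambda\rho^2\ge\lambda\theta^2/(1+\lambda)$.

*Integrating over $\mathbf o$.* Write $\boldsymbol\omega=\beta\mathbf A\mathbf o$ with $\mathbf A=\boldsymbol\Sigma^{-1/2}(\boldsymbol\Gamma^{-1}+t\mathbf I)$. Since $Q$ is positive definite, $\exp(-Q)$ decreases along rays. Therefore
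$$\beta^{2N}\int\exp(-Q(\beta\mathbf A\mathbf o))\,\mathrm d\mathbf o\le2N\int_{\mathbb C^N}\exp(-Q(\mathbf A\mathbf u))\,\mathrm d\mathbf u\le\frac{2N\pi^N}{(\det\mathbf A)^2}\exp\big(\lambda\Psi(\varepsilon^2)+\lambda^2N\big).$$
Here we used $\varepsilon^2\operatorname{tr}\boldsymbol\Sigma^{-1}=\Psi(\varepsilon^2)$ and $-\ln(1-s)\le s+s^2$ for $0\le s\le1/2$.

Insert these bounds and Lemma 1 into (7). The determinants of size $N$ combine to
$$(\det\boldsymbol\Gamma)^{-2}(\det\boldsymbol\Sigma)^{-1}(\det\mathbf A)^{-2}=\prod_i(1+\gamma_it)^{-2},$$
which reduces $\exp(2F(\mu))$ to $\exp(-2t\mu)$. Finally, (9) gives
$$-2t\mu+\varepsilon^2\theta^2=-2\theta\operatorname{Re}\alpha-\varepsilon^2\theta^2\le\|\mathbf a\|^2-\|\mathbf a+\theta\mathbf e\|^2.$$
This proves (10).

### E. The Mass of the Comparison Functions

For small $\delta$, every $\mathcal R_{\mathbf x}$ lies in the set $\mathcal V=\{\|\mathbf v\|\le2T,\ 0<\beta\le T^2\}$, which does not depend on $\mathbf x$.

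**Lemma 2:** *Let $\delta^2\le D_m\le2$ and $\|\mathbf b\|\le1$. Let $\chi$ be a centered circular Gaussian density on $\mathbb C^M$ with covariance between $\mathbf I$ and $2\mathbf I$. Then*
$$\int_{\mathcal V}\ \sup_{0<\theta\le2T}\theta\beta^{1-2M}\chi\big(\mathbf a+\theta(\mathbf D\mathbf v-\mathbf b)\big)\det(\mathbf B+\mathbf a\mathbf a^{\mathsf T}+\beta\theta\mathbf D)\,\mathrm d\mathbf v\lesssim1.$$

*Proof:* Define
$$h(\mathbf v,r,\theta)=\theta r^{-2M}\chi\big(\mathbf w/r+\theta(\mathbf D\mathbf v-\mathbf b)\big)\det(\mathbf B+\mathbf w\mathbf w^{\mathsf T}/r^2+r\theta\mathbf D).$$
The integrand is $\sup_\theta\beta h(\mathbf v,\beta,\theta)$.

Let $r$ increase from $\beta$ by at most $\beta T^{-3}$, and let $\theta$ increase by at most $T^{-3}$. The argument of $\chi$ has norm $O(T^2)$ and moves by $O(T^{-2})$. The factor $r^{-2M}$ changes by a bounded factor. In the determinant, only the rank-one term decreases, and by at most a factor of four. Hence $h$ decreases by at most a constant factor, and the integrand is at most
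$$cT^6\int_0^{3T}\!\!\int_0^{2T^2}h(\mathbf v,r,\theta)\,\mathbf 1\{\|\mathbf w/r\|^2\le M\}\,\mathrm dr\,\mathrm d\theta.$$

For fixed $(r,\theta)$, the map $\mathbf v\mapsto\mathbf Z=\mathbf w/r+\theta(\mathbf D\mathbf v-\mathbf b)$ is a diffeomorphism with Jacobian $r^{-2M}\det(\mathbf B+r\theta\mathbf D)$. Let $\mathbf v_r$ be the preimage of $\mathbf Z$, and put
$$\mathbf a_r=\mathbf Z-\theta(\mathbf D\mathbf v_r-\mathbf b),\qquad \mathbf R_r=(\mathbf B(\mathbf v_r)+r\theta\mathbf D)^{-1}.$$
For fixed $\theta$, the integral over $(\mathbf v,r)$ is at most
$$\mathbb E_{\mathbf Z\sim\chi}\int_0^{2T^2}\theta\,(1+\mathbf a_r^{\mathsf T}\mathbf R_r\mathbf a_r)\,\mathbf 1\{\|\mathbf a_r\|^2\le M\}\,\mathrm dr.\tag{11}$$
Differentiating $\mathbf w(\mathbf v_r)=r\mathbf a_r$ gives $\mathrm d\mathbf v_r/\mathrm dr=\mathbf R_r\mathbf a_r$. Consequently,
$$\frac{\mathrm d}{\mathrm dr}\,\mathbf a_r^{\mathsf T}\mathbf D^{-1}\mathbf a_r=-2\theta\,\mathbf a_r^{\mathsf T}\mathbf R_r\mathbf a_r.$$
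The function $\mathbf a_r^{\mathsf T}\mathbf D^{-1}\mathbf a_r$ is thus non-negative and non-increasing. It is at most $M/\delta^2$ wherever the indicator is one. So (11) is at most $2\theta T^2+M/(2\delta^2)$, and the total is bounded by a fixed power of $T$. ∎

### F. Removing the Transmitted Signal

Let $\mathbb L$ be the support of $\mathbf x$. For $\mathbf v\in\mathcal R_{\mathbf x}$, take $\theta$ from (9) and put $\mathbf g=\mathbf a+\theta\mathbf e$. Call $\mathbf v$ *typical* if
$$\varepsilon^2\theta^2\le\Psi(\varepsilon^2)+c_1N\sqrt\delta\qquad\text{and}\qquad\|\mathbf g_{\mathbb L}\|^2\le c_1N\delta.\tag{12}$$

If the first condition fails, the last factor of (10) with $\lambda=\sqrt\delta$ is at most $\exp(-(c_1-1)N\delta/2)$. If the second fails, take $\lambda=0$ and note that $\phi(\mathbf g)\le2^L\exp(-c_1N\delta/2)\chi(\mathbf g)$, where $\chi$ has variance two on $\mathbb L$ and one elsewhere. In both cases, apply Lemma 2 with $\mathbf D=\mathbf I$ and $\mathbf b=\mathbf x$. For a large constant $c_1$, these two events and the event in (6) have total probability at most $\exp(-N\delta)$.

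We now define $q$. Let $p=\delta^2$, and let $D_1,\dots,D_M$ be independent with
$$\Pr\{D_m=p\}=p,\qquad\Pr\{D_m=1+p\}=1-p.$$
Each has mean one and variance at most $p$. Let $q_{\mathbf D}$ be the integrand of Lemma 2 with $\mathbf b=\mathbf 0$ and $\chi=\phi$, extended by zero outside $\mathcal V$. Put $q=\mathbb E_{\mathbf D}\,q_{\mathbf D}$. This function does not depend on $\mathbf x$, and $\int q\lesssim1$.

Fix a typical $\mathbf v$ and set $\mathbf Z=\mathbf a+\theta\mathbf D\mathbf v$. By (10) with $\lambda=0$,
$$p_{\mathbf x}(\mathbf v)\exp\Big(\|\mathbf g\|^2-\|\mathbf Z\|^2+\sum_mn_m\ln D_m\Big)\lesssim q_{\mathbf D}(\mathbf v).\tag{13}$$
Since $\Psi(s)$ increases and $\Psi(s)/s$ decreases, (12) implies
$$\theta^2\min\{\varepsilon^2,1\}\le\Psi+c_1N\sqrt\delta,\qquad \theta\|\mathbf v\|\le\theta(\varepsilon+1)\le c\sqrt{N/\delta}.$$

We average (13) in one of two ways.

- If $\varepsilon>1$, use the law of $\mathbf D$ as it is. Then $\mathbb E\mathbf Z=\mathbf g+\theta\mathbf x$.
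- If $\varepsilon\le1$, condition on $D_m=p$ for all $m\in\mathbb L$. This event has probability at least $p^L$, and then $\mathbb E\mathbf Z=\mathbf g+\theta(p\mathbf v-\mathbf e)_{\mathbb L}$.

In both cases, $\mathbb E\mathbf Z-\mathbf g$ is supported on $\mathbb L$ and has norm at most $\theta\min\{\varepsilon,1\}+p\theta\|\mathbf v\|$. The total variance of $\mathbf Z$ is at most $p\theta^2\|\mathbf v\|^2\le cN\delta$. The second condition in (12) bounds the cross term, so
$$\mathbb E\|\mathbf Z\|^2-\|\mathbf g\|^2\le\Psi+cN\sqrt\delta.$$
Moreover,
$$L\ln p+\mathbb E\sum_mn_m\ln D_m\ge(3L+2Np)\ln p\ge-cN\sqrt\delta.$$
Jensen's inequality applied to (13) now yields (4). This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Lemma 1

For a complex-linear $\mathbf B$, expected determinants under unitary conjugation are related to finite free convolution [11]. Our $\mathbf B$ is a general real Hessian, so we use a direct estimate.

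**Lemma 3:** *Let $\mathbf A\succeq0$ be a real symmetric $2M\times2M$ matrix. Let $\mathbf h_1,\dots,\mathbf h_k$ be independent standard complex Gaussian vectors in a complex subspace of $\mathbb C^M$. Let $F_s$ be defined as in (8), with weights $s_1,\dots,s_k>0$. Then, for every $\mu>0$,*
$$\mathbb E\det\Big(\mathbf A+\sum_is_i[\mathbf h_i\mathbf h_i^{\mathsf H}]\Big)\le\mathrm e^2(1+2k)^3\exp(2F_s(\mu))\det(\mathbf A+\mu\mathbf I).$$

*Proof:* Consider first one vector $\mathbf h$ with weight $s$. For $u>0$, put $\mathbf R=(\mathbf A+u\mathbf I)^{-1}$ and $r=\frac12\operatorname{tr}\mathbf R$. The variable $\mathbf h^{\mathsf T}\mathbf R\mathbf h$ has mean at most $r$ and variance at most $\frac12\operatorname{tr}\mathbf R^2\le r/u$. The vector $\mathrm j\mathbf h$ has the same law as $\mathbf h$. By the Hadamard and Cauchy–Schwarz inequalities,
$$\frac{\mathbb E\det(\mathbf A+u\mathbf I+s[\mathbf h\mathbf h^{\mathsf H}])}{\det(\mathbf A+u\mathbf I)}\le\mathbb E(1+s\mathbf h^{\mathsf T}\mathbf R\mathbf h)^2\le\Big(1+sr+\frac s{2u}\Big)^2.$$

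Fix $t\ge0$ and let $d=s/(1+st)$. Apply $y\le b\exp(y/b-1)$ with $b=1+st$. The right side is then at most
$$(1+st)^2\exp(-2td+d/u+d\operatorname{tr}\mathbf R).$$
The eigenvalues of $\mathbf R$ lie in $[0,1/u]$. By convexity of the exponential,
$$\exp(d\operatorname{tr}\mathbf R)\le\det\big(\mathbf I+u(\mathrm e^{d/u}-1)\mathbf R\big).$$
Hence
$$\mathbb E\det(\mathbf A+u\mathbf I+s[\mathbf h\mathbf h^{\mathsf H}])\le(1+st)^2\mathrm e^{-2td+d/u}\det(\mathbf A+u\mathrm e^{d/u}\mathbf I).$$

Apply this inequality to the $k$ vectors in turn, conditioning on those that remain. Use
$$d_i=\frac{s_i}{1+s_it},\qquad u_0=\max_id_i,\qquad u_i=u_{i-1}\exp(d_i/u_{i-1}).$$
Adding $u_0\mathbf I$ at the start only increases the determinant.

Since $\mathrm e^y\le1+y+y^2$ on $[0,1]$, we have $u_k\le(1+2k)u_0$. It follows that
$$\sum_i\frac{d_i}{u_{i-1}}\le\ln(1+2k),\qquad u_k\le\sum_id_i+u_0\big(1+\ln(1+2k)\big).$$
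As $tu_0\le1$, the expectation in the lemma is at most
$$\mathrm e^2(1+2k)^3\,\mathrm e^{-2tu_k}\prod_i(1+s_it)^2\,\det(\mathbf A+u_k\mathbf I).$$

The number $u_k$ is continuous in $t$ and tends to zero as $t\to\infty$. Choose $t$ with $u_k=\mu$ if possible. Otherwise $u_k<\mu$ at $t=0$, and the claim follows from $F_s\ge0$. ∎

We now prove Lemma 1 in three steps.

*Separating two rows.* Let $k=N-2$. Choose an orthonormal basis $\mathbf o,\mathbf o',\mathbf o_1,\dots,\mathbf o_k$ of $\mathbb C^N$, as a function of $\mathbf o$ and $\mathbf G\mathbf e$. We require that $\mathbf G\mathbf e$ lie in the span of $\mathbf o$ and $\mathbf o'$, and that the other vectors diagonalize the compression of $\boldsymbol\Gamma$ in decreasing order. Interlacing and the Cauchy–Schwarz inequality give
$$\boldsymbol\Gamma\preceq s'(\mathbf o\mathbf o^{\mathsf H}+\mathbf o'\mathbf o'^{\mathsf H})+(1+\delta)\sum_{i\le k}\gamma_i\mathbf o_i\mathbf o_i^{\mathsf H},\qquad s'=(1+1/\delta)\gamma_+.$$
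Condition also on $\mathbf a'=\mathbf G^{\mathsf H}\mathbf o'$. By unitary invariance, the vectors $\mathbf G^{\mathsf H}\mathbf o_i/\sqrt M$ form a uniform orthonormal frame $\mathbf O$ in $\{\mathbf a,\mathbf a',\mathbf e\}^\perp$. This space has dimension $n\ge M-3$.

*Replacing the frame by Gaussian vectors.* A matrix of $k$ standard Gaussian vectors in that space has polar form $\mathbf O\mathbf W^{1/2}$, with $\mathbf W$ independent of $\mathbf O$. Its least singular value is at least that of a real standard Gaussian $n\times2k$ matrix. The latter exceeds $\sqrt n-\sqrt{2k}-2$ with probability at least $1-\mathrm e^{-2}$ [12, Theorem II.13]. Thus $\mathbf W\succeq(1-c\delta)M\mathbf I$ with probability at least one half.

Let $\boldsymbol\Gamma_k=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$. On this event, $\mathbf W^{1/2}\boldsymbol\Gamma_k\mathbf W^{1/2}$ is unitarily equivalent to $\boldsymbol\Gamma_k^{1/2}\mathbf W\boldsymbol\Gamma_k^{1/2}\succeq(1-c\delta)M\boldsymbol\Gamma_k$. The law of $\mathbf O$ is invariant under right multiplication by unitaries. The conditional expectation in Lemma 1, given also $\mathbf a'$, is therefore at most twice the expectation in Lemma 3 with
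$$\mathbf A=\mathbf B+s'[\mathbf a\mathbf a^{\mathsf H}]+s'[\mathbf a'\mathbf a'^{\mathsf H}],\qquad s_i=(1+c\delta)\gamma_i.$$

Put $\mathbf B'=\mathbf B+\mathbf a\mathbf a^{\mathsf T}$. The matrix $\mathbf A-\mathbf B$ is a sum of four real rank-one terms. Bounding three of them separately gives, for every $\nu>0$,
$$\det(\mathbf A+\nu\mathbf I)\le(1+s')(1+s'M/\nu)^3\det(\mathbf B'+\nu\mathbf I).$$
Evaluating (8) at $t+1/\nu$, where $t$ is the maximizer for $F_s(\nu)$, gives
$$F_s(\nu)\le F(\nu)+1+cN\delta-2\ln(1+\gamma_-/\nu).$$
Since $(1+s'M/\nu)^3(1+\gamma_-/\nu)^{-4}\lesssim\nu$, the conditional expectation is
$$\lesssim\nu\exp(2F(\nu))\det(\mathbf B'+\nu\mathbf I)\qquad\text{for every }\nu>0.\tag{14}$$

*Introducing $\mathbf D$.* Let $\mathbf P(\nu)=\nu(\mathbf B'+\nu\mathbf I)^{-1}$. Choose $\nu=\mu$ if $\operatorname{tr}\mathbf P(\mu)\le2N$. Otherwise choose $\nu<\mu$ with $\operatorname{tr}\mathbf P(\nu)=2N$. Let $n_m$ be the sum of the two diagonal entries of $\mathbf P(\nu)$ that belong to coordinate $m$. Then $n_m\in[0,2]$ and $\sum_mn_m\le2N$.

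The principal minors of $\mathbf B'$ are non-negative, so $\ln\det(\mathbf B'+\operatorname{diag}(\mathrm e^{y_1},\dots,\mathrm e^{y_{2M}}))$ is convex in $\mathbf y$. Its tangent at $y_i=\ln\nu$ gives
$$\det(\mathbf B'+\mu\mathbf D)\ge\det(\mathbf B'+\nu\mathbf I)\,(\mu/\nu)^{2N}\prod_mD_m^{n_m}.$$
Rescaling $t$ in (8) shows that $F(\nu)\le F(\mu)+N\ln(\mu/\nu)$. Substituting both inequalities into (14), and using $\nu\le\mu$, proves Lemma 1. ∎

## Appendix C: Achievability in Theorem 2

**Lemma 4:** *Consider the sparse limit with $\Psi/N\to C$. Let $\mathbf x$ have exactly $L$ non-zero entries, taken from $L^{-1/2}\mathbb S$ for a fixed PSK alphabet $\mathbb S$. Suppose they lie in a known set of $M'$ antennas, with $N^{-1}L\ln(M'/L)\to R\in(0,C)$. Then an entry-wise decision on the LMMSE estimate has $o(L)$ wrong entries with probability tending to one, uniformly in $\mathbf x$.*

*Proof:* Take $\mathbf U=\mathbf I$. For $f=M\|\cdot\|^2$, we have
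$$M\mathbf x^\star=\mathbf G^{\mathsf H}\boldsymbol\Gamma^{1/2}(\mathbf I+\boldsymbol\Gamma)^{-1}\mathbf y.$$
The vector $\mathbf G\mathbf x$ is distributed as a standard Gaussian vector times a scalar that tends to one in probability. Chebyshev's inequality therefore gives
$$\mathbf x^{\mathsf H}(M\mathbf x^\star)=\Psi\,(1+o_{\rm P}(1)),\qquad\|M\mathbf x^\star\|^2=M\Psi\,(1+o_{\rm P}(1)).$$
In particular, the range $\varrho=1$ suffices.

The law of $\mathbf x^\star$ is invariant under unitaries that fix $\mathbf x$. Since $\Psi\to\infty$ and $\Psi=o(M)$, we can write
$$\frac{M\mathbf x^\star}{\sqrt\Psi}=A\sqrt\Psi\,\mathbf x+A'\mathbf g,\qquad\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_M),$$
where the scalars $A$ and $A'$ tend to one in probability.

Put $\ell=\ln(M'/L)$, which tends to infinity. Each active entry has $\Psi|x_m|^2=(C/R+o(1))\ell$. Fix $1<\kappa'<\kappa<C/R$. Among the $M'$ antennas, declare active those with $|Mx_m^\star|^2/\Psi>\kappa\ell$, and choose the nearest PSK phase.

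Suppose that $A$ and $A'$ are close to one. A false alarm then requires $|g_m|^2>\kappa'\ell$, and the expected number of such entries is at most $M'\exp(-\kappa'\ell)=o(L)$. An error at an active entry requires $|g_m|^2$ to exceed a fixed positive multiple of $\ell$, which has probability $o(1)$. Markov's inequality completes the proof. None of these estimates depends on $\mathbf x$. ∎

To finish the proof of Theorem 2, fix $R\in(0,C)$. Form $L$ disjoint groups of $\lfloor\exp(RN/L)\rfloor$ antennas, which is possible by the assumption on $M$. Activate one antenna in each group, with amplitude $L^{-1/2}$. This gives $\exp(RN-o(N))$ signals on $M'=L\lfloor\exp(RN/L)\rfloor$ antennas.

By Lemma 4, there is $\zeta_N\to0$ such that at most $\zeta_NL$ entries are wrong with probability tending to one. Choose codewords greedily at pairwise Hamming distance greater than $2\zeta_NL$. Each choice removes at most
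$$\sum_{i\le2\zeta_NL}\binom{M'}i\le\mathrm e^L(M'/L)^{2\zeta_NL}=\exp(o(N))$$
signals. The resulting codebook has rate $R$, and mapping the entry-wise decision to the nearest codeword succeeds with probability tending to one. ∎
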